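\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tF}{\tilde F}
\newcommand{\tW}{\tilde W}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\bP}{\bar\Phi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\arccot}{arccot}

\title{Cheap Bootstrap for Bagging without Bootstrap Consistency:\\ Exact Worst-Case Coverage and a Rate-Optimal Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cheap bootstrap interval for a bagged estimator compares an ensemble of $D$ learners, each trained on $k$ of $n$ observations, with $B$ bootstrap recomputations. RoyChowdhury and Lam justify it by proving bootstrap consistency for $k$ below $n^{1/4}$. Large bags drawn from a resample contain many duplicates, and the bootstrap can then have both the wrong center and the wrong spread. We ask what the recomputations still certify. Under a moment condition that allows any $k=o(n)$ and any $D\to\infty$, we characterize the worst-case coverage exactly. With one resample, the nominal $95\%$ interval has worst-case coverage $93.96\%$, and it is valid for all learners if and only if $kD/n$ is asymptotically at most a constant close to $4.12$. More resamples can hurt: with $B=5$, coverage can fall below $82\%$. We then show that adding a multiple of the absolute bootstrap bias estimate to a Student half-width restores validity for all learners and all bagging budgets, at no first-order cost as $B$ grows. The smallest possible excess length of such a universally valid interval is of order $B^{-2/3}$, compared with $B^{-1}$ when consistency is assumed.
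\end{abstract}

\section{Introduction}

A bagged estimator averages a base learner over many subsamples of the data \cite{breiman}. Bootstrapping it is expensive, since every resample calls for a new ensemble. The cheap bootstrap \cite{lam} keeps this cost low by using a fixed number $B$ of resamples and a Student critical value. RoyChowdhury and Lam \cite{RL} recently proved that the resulting interval is asymptotically exact for bounded, stable, non-degenerate learners. Their subsample size $k$ must grow more slowly than $n^{1/4}$, and their number of bags $D$ somewhat faster than $n/k$.

The restriction on $k$ comes from duplicated observations. A bag drawn from the original data consists of $k$ different observations, whereas a bag drawn from a bootstrap resample contains about $k^2/(2n)$ repeats. When $k$ is large, the bootstrap evaluates the learner on inputs that the original estimator never meets. As we will see, a bounded and stable learner can respond to such inputs so that the bootstrap variance is an arbitrarily small fraction of the true one. Yet large bags are wanted in applications, because they reduce the bias of forests and tighten optimality bounds.

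This paper asks \emph{what coverage the same $B+1$ ensembles can guarantee when the bootstrap is inconsistent}. One might expect the answer to be none. Our answer has three parts.

First, we compute how badly the interval of \cite{RL} can fail. For $B=1$ the worst-case error has a closed form, about $(1+\sqrt2)/2$ times the nominal error. With at most about $4n/k$ bags there is no loss at all. The Monte Carlo noise that \cite{RL} makes negligible therefore protects the interval. For $B\ge2$, including the value $B=5$ suggested by the experiments in \cite{RL}, the interval can undercover at every bagging budget.

Second, we repair it without further computation. If $\hat s$ is the standard deviation of the recomputed ensembles and $\bar\Delta$ is their mean minus the original estimate, then
\[
\text{estimate}\ \pm\ \Bigl(t_{B-1}\,\hat s+\frac{|\bar\Delta|}{2\alpha}\Bigr)
\]
has asymptotic coverage at least $1-\alpha$, where $t_{B-1}$ is the usual Student quantile. For stable non-degenerate learners this holds for every $k=o(n)$ and every $D\to\infty$. For bounded unstable learners, such as deep trees, it holds under the standard condition for a central limit theorem (CLT) for the estimator alone.

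Third, we determine the price of this guarantee. Among universally valid symmetric intervals, the shortest expected length in the consistent case exceeds that of the known-variance interval by order $B^{-2/3}$.

Two observations drive these results. One is that a bootstrap replicate of a bagged estimator is approximately linear in the resample, though possibly with the wrong influence function. This forces any variance missed by the bootstrap to reappear in the bootstrap bias estimate. The other is that a single draw of this bias estimate suffices to bound the missed part. Here we adapt the classical confidence interval for a normal mean based on one observation \cite{AR,BM,WBT}.

Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:approach} describes the repaired interval, and Section~\ref{sec:theory} states the main results. Sections~\ref{sec:app} and~\ref{sec:num} give applications and numerical values. All proofs are in the Appendix.

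\section{Problem Setup}\label{sec:setup}

Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with law $\mathcal P$. The base learner is a symmetric real-valued kernel $H_k$ of $k$ arguments. It may depend on $n$, and on a random seed drawn afresh at each evaluation. The target is $W_k=\E H_k(\xi_1,\dots,\xi_k)$, and we write $g_k(x)=\E H_k(x,\xi_2,\dots,\xi_k)-W_k$. A \emph{configuration} is a sequence $(\mathcal P,H_k,k,D)$ indexed by $n$.

\subsection{Bagging Procedure}

The estimator $U_{n,k,D}$ averages $H_k$ over $D$ independent bags, each of which consists of $k$ observations sampled without replacement. Repeating this computation with fresh bags on $B$ independent bootstrap resamples $\xi^{*b}_{1:n}$ gives $U^{*b}_{n,k,D}$, $b=1,\dots,B$. Averaging over all bags and seeds instead gives the complete versions $U_{n,k}$ and $U^{*b}_{n,k}$. Put
\[
\Delta_b=U^{*b}_{n,k,D}-U_{n,k,D},\qquad
\bar\Delta=\frac1B\sum_{b}\Delta_b,\qquad
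\hat s^2=\frac1{B-1}\sum_b(\Delta_b-\bar\Delta)^2,
\]
with $\hat s=0$ when $B=1$.

\subsection{Confidence Intervals and Validity Notion}

We consider intervals $U_{n,k,D}\pm R(\Delta)$. The \emph{radius} $R:\R^B\to[0,\infty)$ is any continuous function with $R(cx)=cR(x)$ for $c\ge0$. Throughout, $0<\alpha\le0.05$, and $z$ and $t_\nu$ denote the $(1-\alpha/2)$-quantiles of the standard normal law and of the Student law with $\nu$ degrees of freedom. The interval of \cite{RL} has radius
\[
R^{\rm CB}(\Delta)=t_B\Bigl(\frac1B\sum_b\Delta_b^2\Bigr)^{1/2}.
\]
For fixed $B$ and a budget $\lambda\in[0,\infty]$, define the worst-case error
\[
\cE_\lambda(R)=\sup\ \limsup_{n\to\infty}\ \pr\bigl(|U_{n,k,D}-W_k|>R(\Delta)\bigr).
\]
The supremum is over configurations that satisfy Assumption~\ref{as:mom} below and have $\limsup kD/n\le\lambda$. The ratio $kD/n$ is the expected number of bags containing a given observation. We call $R$ \emph{universally valid} if $\cE_\infty(R)\le\alpha$.

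\paragraph{Notation.}
Let $p=k/n$, and let $\E^*$ denote expectation given the data. Write $F=H_k(\xi_{I_1},\dots,\xi_{I_k})$ when $I=(I_1,\dots,I_k)$ is sampled from $\{1,\dots,n\}$ without replacement, and $\tF$ when it is sampled with replacement. Thus $F$ is the output of one original bag, and $\tF$ is the output of one bag of a resample. Define
\begin{align*}
W_k&=\E F,& v&=\Var F,& \gamma(\xi_1)&=\E[F\mid\xi_1]-W_k,& \sigma_n^2&=n\|\gamma\|_2^2+v/D,\\
\tW&=\E\tF,& \tilde v&=\Var\tF,& \tg(\xi_1)&=\E[\tF\mid\xi_1]-\tW,& \tilde\sigma_n^2&=n\|\tg\|_2^2+\tilde v/D.
\end{align*}
Since $\gamma=pg_k$, the quantity $\sigma_n^2=k^2\Var(g_k)/n+v/D$ is the usual asymptotic variance of $U_{n,k,D}$. The standard normal density, distribution function and upper tail are $\phi$, $\Phi$ and $\bP$. The vector of ones is $\one$, and $Z=(Z_1,\dots,Z_B)$ is a standard normal vector.

\section{Existing Approaches and Challenges}\label{sec:lit}

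Table~\ref{tab:lit} compares the guarantees for bounded, stable, non-degenerate learners, the class for which \cite{RL} proves exact coverage.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Approach & Subsample size & Bags ($D\to\infty$) & Limiting coverage\\
\midrule
Normal limit \cite{PCM} & $o(n)$ & any & needs a variance estimate\\
Cheap bootstrap \cite{RL} & below $n^{1/4}$ & above $n/k$ & $1-\alpha$\\
Same, $B=1$ (Theorem~\ref{thm:cb}) & $o(n)$ & $D\le4n/k$ & at least $1-\alpha$\\
Bias-guarded (Theorem~\ref{thm:guard}) & $o(n)$ & any & at least $1-\alpha$\\
\bottomrule
\end{tabular}
\caption{Sufficient conditions for inference on $W_k$.}\label{tab:lit}
\end{table}

\subsection{Normality Intervals}

CLTs for subsampled ensembles were proved in \cite{MH,WA,PCM}, and for bagged optimal values in \cite{LQ}. The main condition of Peng, Coleman and Mentch \cite{PCM} is $v/(n\Var g_k)\to0$. Zhou, Mentch and Hooker \cite{ZMH} treat bagging with replacement by rewriting a V-statistic as a U-statistic with a different kernel. Our $\tg$ is the rescaled first projection of that kernel. These results describe one ensemble, whereas we need the joint law of an ensemble and its bootstrap replicates.

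\subsection{Bootstrap Inference under Consistency}

The cheap bootstrap theory of \cite{lam}, including its version with computational noise, starts from a conditional CLT for the replicates. The optimality of its length \cite{HL} is also established in a regime where resampling works. Tang and Westling \cite{TW} give conditions for bootstrap consistency of estimators built from machine learning. Barthel and Jentsch \cite{BJ} prove consistency of a corrected Efron bootstrap for U-statistics of growing order, assuming that the bootstrap projections of the kernel converge to their population limits. We assume no such agreement between the two worlds.

\subsection{Resampling without Ties}

It is well known that ties can invalidate the bootstrap \cite{BGZ,AI}. The standard remedy is to change the resampling scheme, for example to half-sampling \cite{ATW} or cheap subsampling \cite{ohl}. We keep the ordinary bootstrap and determine what its output supports. We are not aware of an earlier worst-case coverage calculation in this setting.

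\section{Our Approach: The Bias-Guarded Interval}\label{sec:approach}

\subsection{Main Procedure}

Compute $U_{n,k,D}$ and $B\ge2$ replicates exactly as in \cite{RL}. Report $U_{n,k,D}\pm R^{\rm G}(\Delta)$, where
\begin{equation}\label{eq:guard}
R^{\rm G}(\Delta)=t_{B-1}\,\hat s+\frac{|\bar\Delta|}{2\alpha}.
\end{equation}
The total cost is still $(B+1)D$ evaluations of the learner.

\subsection{Explanation and Distinction from the Cheap Bootstrap}

Suppose that $D\gg n/k$, and let $X=(U_{n,k,D}-W_k)/\sigma_n$ be the standardized error. We will show that in the least favorable cases
\[
\Delta_b/\sigma_n\approx\beta-(1-s)X+sZ_b,
\]
with unknown $s\ge0$ and $\beta\in\R$. Consistency means $(s,\beta)=(1,0)$. If $s<1$, the spread of the replicates accounts for only the part $sX$ of the error. The remaining part $(1-s)X$ shifts all the $\Delta_b$ together. An unknown constant $\beta$ cannot reliably cancel a continuous random shift: for every $\beta$, we have $|X|\le9.7\,|X-\beta|$ with probability at least $0.95$.

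The two terms of \eqref{eq:guard} cover these two parts of the error. The radius $R^{\rm CB}$ treats the common shift as if it had been observed $B$ times independently, which explains its poor worst case when $B\ge2$.

\section{Main Theory}\label{sec:theory}

We use a single regularity condition.

\begin{assumption}\label{as:mom}
We have $\sigma_n>0$ and $\delta_n:=k/n+1/D\to0$. For some $q\in(2,\infty]$,
\[
u_n\,\delta_n^{1-1/q}=o(\sigma_n),\qquad\text{where } u_n=\|F-W_k\|_q+\|\tF-\tW\|_q<\infty .
\]
\end{assumption}

The assumption limits the size of the learner's fluctuations. It does not require $\tW$ to be close to $W_k$, or $\tilde\sigma_n$ to be close to $\sigma_n$. Call a kernel without a seed \emph{stable} if changing one argument changes its value by at most $K_1/k$, for a constant $K_1$. Call it \emph{non-degenerate} if $\liminf k^2\Var g_k>0$. Section~\ref{sec:app} shows that such kernels satisfy Assumption~\ref{as:mom} whenever $k=o(n)$ and $D\to\infty$.

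\subsection{Worst-Case Coverage of the Cheap Bootstrap Bagging Interval}\label{sec:cb}

For $t>1$ and $X\sim N(0,1)$, let
\[
\omega(t)=\sup_{\beta}\pr(|X|>t|X-\beta|)=\max_{x>0}\Bigl\{\Phi\Bigl(\frac{t+1}{t-1}x\Bigr)-\Phi(x)\Bigr\}.
\]
This is the error probability of the one-observation interval \cite{BM,WBT}.

\begin{theorem}\label{thm:cb}
Let $\varrho=\lambda/\sqrt{\lambda^2+3\lambda+1}$, with $\varrho=1$ when $\lambda=\infty$.
\begin{enumerate}
\item[(i)] If $B=1$, $t\ge12.7$ and $\lambda\ge3$, then
\begin{equation}\label{eq:closed}
\cE_\lambda\bigl(t|\Delta_1|\bigr)=\frac1\pi\arccot\Bigl(\sqrt{(1+\varrho^2)(t^2-1)}-\varrho t\Bigr).
\end{equation}
\item[(ii)] If $B=1$, then $\cE_\lambda(R^{\rm CB})\le\alpha$ if and only if $\lambda\le\lambda_\alpha$, where $\lambda_\alpha\in(4.1,4.2)$ solves $\sqrt{1+\varrho^2}-1=(1-\varrho)\cos\pi\alpha$. The radius $t|\Delta_1|$ is universally valid if and only if
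\[
t\ge\frac{\sqrt2+\cos\pi\alpha}{\sin\pi\alpha}.
\]
\item[(iii)] If $B\ge2$, then $\cE_\lambda(R^{\rm CB})\ge\omega(t_B)>\sqrt\alpha/3>\alpha$ for every $\lambda$.
\end{enumerate}
\end{theorem}

The Student value is $t_1=(1+\cos\pi\alpha)/\sin\pi\alpha$. With one resample, giving up bootstrap consistency thus amounts to replacing $1$ by $\sqrt2$ in this formula.

\subsection{Universally Valid Inference and Its Price}\label{sec:valid}

\begin{theorem}\label{thm:guard}
For every $B\ge2$, the radius $R^{\rm G}$ is universally valid. Conversely, every universally valid radius has $R(\one)\vee R(-\one)>1$ and $\omega\bigl(R(\one)\vee R(-\one)\bigr)\le\alpha$.
\end{theorem}

At $\alpha=0.05$, the converse says that the coefficient $10$ of $|\bar\Delta|$ cannot be lowered below about $9.68$, whatever the coefficient of $\hat s$. Each term of \eqref{eq:guard} is calibrated at essentially the full level $\alpha$, and no Bonferroni correction is needed.

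We measure length in the regime of \cite{RL}, where $\Delta/\sigma_n$ converges in law to $Z$. The limiting half-width, in units of $\sigma_n$, then has mean $\E R(Z)$. The known-variance benchmark is $z$. We have $\E R^{\rm CB}(Z)=z+O(B^{-1})$ and $\E R^{\rm G}(Z)=z+O(B^{-1/2})$, so universal validity is free to first order. The optimal second-order term lies strictly between these two rates.

\begin{theorem}\label{thm:price}
There are constants $a_0,A,B_0>0$, depending only on $\alpha$, with the following properties.
\begin{enumerate}
\item[(i)] For every $B\ge1$, every universally valid radius satisfies $\E R(Z)\ge z+a_0B^{-2/3}$.
\item[(ii)] For $B\ge B_0$, the radius
\[
R(\Delta)=\Bigl(z-\sqrt{2/\pi}\,B^{-1/3}+AB^{-2/3}\Bigr)\hat s+B^{1/6}|\bar\Delta|
\]
is universally valid and satisfies $\E R(Z)\le z+AB^{-2/3}$.
\end{enumerate}
\end{theorem}

\subsection{Development Roadmap}\label{sec:road}

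The first step is a finite-sample expansion of a bootstrap replicate. It requires only square integrability.

\begin{theorem}\label{thm:lin}
If $k\le n/2$ and $\tilde v<\infty$, then
\[
\Bigl\|U^*_{n,k}-\tW-\sum_{j=1}^n\tg(\xi_j^*)\Bigr\|_2\le\frac{5k}{n}\sqrt{\tilde v}.
\]
\end{theorem}

The function $\tg$ is deterministic. It governs both the spread of the replicates and the dependence of their mean on the data. This link reduces the worst case to a Gaussian problem with two parameters.

Let $\theta=\lambda/(1+\lambda)\in[0,1]$. For independent standard normal $X,G,Z_1,\dots,Z_B$, set
\begin{equation}\label{eq:model}
\Delta_b^{s,\beta}=\beta-(1-\theta s)X+s\sqrt{\theta(1-\theta)}\,G+sZ_b .
\end{equation}
Call a radius \emph{regular} if it is a function of $(\hat s,|\bar\Delta|)$, nondecreasing in each argument, positive off the origin, and $R(\one)>1$. All the explicit radii above are regular.

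\begin{theorem}\label{thm:red}
For every radius and every $\lambda\in[0,\infty]$,
\begin{equation}\label{eq:red}
\cE_\lambda(R)\ge\sup_{s\ge0,\ \beta\in\R}\pr\bigl(|X|>R(\Delta^{s,\beta})\bigr),
\end{equation}
with equality if $R$ is regular. Moreover, take any sequences with $n^{2/3}\ll k\ll n$, $D\to\infty$ and $kD/n\to\lambda$. For each $(s,\beta)$ there is a bounded, stable, non-degenerate kernel for which $(U_{n,k,D}-W_k,\Delta)/\sigma_n$ converges in law to $(X,\Delta^{s,\beta})$.
\end{theorem}

All our lower bounds therefore hold for kernels that satisfy the boundedness, sensitivity and non-degeneracy conditions of \cite{RL}.

\section{Applications}\label{sec:app}

\subsection{Random Forests}

A tree that averages bounded responses has bounded output, however it treats duplicates and however small its leaves are.

\begin{proposition}\label{prop:rf}
If $|H_k|\le K_0$, $n\Var g_k\to\infty$ and $Dv\to\infty$, then Assumption~\ref{as:mom} holds with $q=\infty$.
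\end{proposition}

When $v$ is bounded away from zero, these are the conditions $v/(n\Var g_k)\to0$ and $D\to\infty$ of the CLT in \cite{PCM}. Suppose in addition that $k\Var g_k/v\gtrsim(\log k)^{-d}$, which is the order obtained in \cite{WA} for honest regular trees in dimension $d$. Then Theorem~\ref{thm:guard} gives a valid interval for every $k=o(n/\log^dn)$ and every $D\to\infty$. Leaves need not contain a fixed fraction of the bag, as they must in \cite{RL}.

\subsection{Stable Learners and Stochastic Optimization}

\begin{proposition}\label{prop:stable}
If $H_k$ is stable and non-degenerate, $k=o(n)$ and $D\to\infty$, then Assumption~\ref{as:mom} holds with $q=4$.
\end{proposition}

For example, the optimal value $H_k=\min_{x\in\mathcal X}k^{-1}\sum_{i\le k}h(x,\xi_i)$ is stable whenever the cost $h$ is bounded, for any decision set $\mathcal X$.

\section{Numerical Values and Discussion}\label{sec:num}

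Table~\ref{tab:num} evaluates the formulas of Theorem~\ref{thm:cb}. The entries are asymptotic values, and we report no simulations.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
$B=1$ & $\lambda=3$ & $\lambda=4$ & $\lambda=10$ & $\lambda=\infty$\\
Worst-case coverage (\%) & $95.24$ & $95.02$ & $94.49$ & $93.96$\\
\midrule
Any $\lambda$ & $B=2$ & $B=5$ & $B=10$ & $B\to\infty$\\
Worst-case coverage (\%) & $\le88.8$ & $\le81.2$ & $\le78.3$ & $\le75.3$\\
\bottomrule
\end{tabular}
\caption{The nominal $95\%$ cheap bootstrap bagging interval.}\label{tab:num}
\end{table}

With one resample, universal validity at the $95\%$ level requires raising the critical value from $12.71$ to $15.35$. For moderate $B$, the simple radius \eqref{eq:guard} is more costly. Its mean $\E R^{\rm G}(Z)$ is $4.72$ at $B=10$ and $2.78$ at $B=100$, against $2.17$ and $1.98$ for $R^{\rm CB}$. Theorem~\ref{thm:price} identifies the best rate but not the best constant.

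The least favorable learners are constructed to react to ties, and we do not claim that common learners attain the worst case. The upper bounds make it unnecessary to find out how a given learner treats ties. Our results do not cover bags of size proportional to $n$ or original bags drawn with replacement. As in \cite{RL}, the target is $W_k$ itself.

\appendix
\section{Appendix}

\subsection{Auxiliary Results}

Hold $I$ and the seed fixed, and take the ANOVA decomposition \cite{ES} of $F$ in the independent variables $\xi_1,\dots,\xi_n$:
\[
F=\sum_{S\subseteq\{1,\dots,n\}}F_S .
\]
The term $F_S$ vanishes outside the event $E_S$ that every element of $S$ occurs in $I$. We have $\pr(E_S)\le p^{|S|}$ and $\sum_{S\ne\emptyset}\|F_S\|_2^2\le v$. For any weight $w=w(I)$, the variables $\E^*[wF_S]$ are orthogonal for different $S$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\|\E^*[wF_S]\|_2^2\le\E[w^21_{E_S}]\,\|F_S\|_2^2 .
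\end{equation}
Also $\E^*F_{\{i\}}=\gamma(\xi_i)$. All these statements hold for $\tF$ as well.

\begin{lemma}\label{lem:anova}
For $q\in[2,\infty]$,
\begin{gather*}
n\|\gamma\|_2^2\le\Var(\E^*F)\le pv,\qquad
\Bigl\|\E^*F-W_k-\sum_i\gamma(\xi_i)\Bigr\|_2^2\le p^2v,\\
n^{1/q}\|\gamma\|_q\le2p^{1-1/q}\|F-W_k\|_q .
\end{gather*}
The same bounds hold for $\tF,\tW,\tg,\tilde v$.
\end{lemma}

\begin{proof}
The first line follows by summing \eqref{eq:cs} with $w=1$. The linear map $F\mapsto(F_{\{i\}})_{i\le n}$ from $L^q$ to $\ell^q(L^q)$ has norm at most $1$ for $q=2$ and at most $2$ for $q=\infty$. By Riesz--Thorin interpolation its norm is at most $2$ for all $q\in[2,\infty]$. H\"older's inequality gives $\|\gamma\|_q\le p^{1-1/q}\|F_{\{i\}}\|_q$ for each $i$, and the last bound follows.
\end{proof}

The next lemma extends the one-observation inequality to a radius with an added constant.

\begin{lemma}\label{lem:one}
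Let $X\sim N(0,1)$, $y\ge0$ and $x_0\in\R$. Then
\[
\pr\bigl(|X|>y+w|X-x_0|\bigr)\le
\begin{cases}
\bP(y)+\bP\bigl(y\frac{1+w}{1-w}\bigr),&0<w<1,\\[3pt]
\bP(y)\min\bigl\{1,\ 2\phi(1)\log\frac{w+1}{w-1}\bigr\},&w\ge1,
\end{cases}
\]
where the minimum equals $1$ at $w=1$.
\end{lemma}

\begin{proof}
By symmetry, assume $x_0\ge0$. First let $w<1$. For $x_0\le y$, the probability is
\[
\bP\Bigl(\frac{y-wx_0}{1-w}\Bigr)+\bP\Bigl(\frac{y+wx_0}{1-w}\Bigr).
\]
This is nondecreasing in $x_0$, since $\bP$ is convex on $[0,\infty)$. For $x_0\ge y$, the first argument becomes $(y+wx_0)/(1+w)$, and the probability decreases in $x_0$. The maximum is therefore at $x_0=y$.

Now let $w\ge1$. The event forces $X>y$, which gives the bound $\bP(y)$. If $w>1$, it also confines $X-y$ to a positive interval whose endpoints have ratio $(w+1)/(w-1)$. Its probability is then at most $M(y)\log\frac{w+1}{w-1}$, where $M(y)=\max_{x\ge y}(x-y)\phi(x)$. The maximizer is $x^*=(y+\sqrt{y^2+4})/2$, and $M'/M=-1/(x^*-y)=-x^*$. Birnbaum's inequality \cite{birn} states that $\phi(y)/\bP(y)\le x^*$ for $y\ge0$. Hence $M/\bP$ is nonincreasing on $[0,\infty)$. Its value at $0$ is $2\phi(1)$.
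\end{proof}

\subsection{Proofs of Section~\ref{sec:road}}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Write $\xi_j^*=\xi_{J_j}$ with $J_1,\dots,J_n$ i.i.d.\ uniform. Let $M_i^*$ be the multiplicity of $i$ in $J$, and let $M_i$ be its multiplicity in the tuple $I$ that defines $\tF$. Put $V=\E^*\tF$ and
\[
\psi_i=p\bigl(\E^*[\tF\mid I_1=i]-V\bigr)=\E^*[(M_i-p)\tF].
\]
These are Efron's infinitesimal jackknife coefficients \cite{efron}, and $\sum_i\psi_i=0$. Apply Lemma~\ref{lem:anova} conditionally on the data, with $J_1,\dots,J_n$ as the observations, and then apply it to $\tF$. This gives
\[
\Bigl\|U^*_{n,k}-V-\sum_i(M_i^*-1)\psi_i\Bigr\|_2\le p\sqrt{\tilde v},\qquad
\Bigl\|V-\tW-\sum_i\tg(\xi_i)\Bigr\|_2\le p\sqrt{\tilde v}.
\]
The remaining error is $\sum_i(M_i^*-1)(\psi_i-\tg(\xi_i))$. The covariance matrix of $M^*$ is at most the identity, and $2+\sqrt6<5$. It therefore suffices to prove
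\begin{equation}\label{eq:ij}
\sum_i\|\psi_i-\tg(\xi_i)\|_2^2\le6p^2\tilde v .
\end{equation}

Decompose $\psi_i$ into the orthogonal terms $\psi_{i,S}=\E^*[(M_i-p)\tF_S]$, for $|S|\le k$. For each $S$ we have $\sum_i\psi_{i,S}=0$. Exchanging in $I$ two labels outside $S$ changes neither $\tF_S$ nor the law of $I$. Thus $\psi_{i,S}$ is the same for all $i\notin S$. It follows that $\psi_{i,\emptyset}=0$ and, for $r=|S|\ge1$,
\begin{equation}\label{eq:out}
\sum_{i\notin S}\|\psi_{i,S}\|_2^2=\frac1{n-r}\Bigl\|\sum_{i\in S}\psi_{i,S}\Bigr\|_2^2\le2p\sum_{i\in S}\|\psi_{i,S}\|_2^2 .
\end{equation}
For $i\in S$, the multinomial factorial moments give
\[
\E[(M_i-p)^21_{E_S}]\le\E\Bigl[M_i\prod_{l\in S}M_l\Bigr]\le p^r+p^{r+1}\le\tfrac32p^r .
\]
By \eqref{eq:cs} and \eqref{eq:out}, a set with $r\ge2$ contributes at most $3rp^r\|\tF_S\|_2^2\le6p^2\|\tF_S\|_2^2$ to the left side of \eqref{eq:ij}.

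For $S=\{l\}$, the indices $i\ne l$ contribute at most $3p^2\|\tF_S\|_2^2$. For $i=l$ we have $\psi_{l,S}-\tg(\xi_l)=\E^*[(M_l-1-p)\tF_S]$, and
\[
\E[(M_l-1-p)^21_{E_S}]\le\E[M_l(M_l-1)]+p^2\pr(E_S)\le\tfrac32p^2 .
\]
Applying \eqref{eq:cs} and summing over $S$ proves \eqref{eq:ij}.
\end{proof}

\begin{lemma}\label{lem:clt}
Suppose Assumption~\ref{as:mom} holds and $m_n\ge\sigma_n$. Suppose that, along a subsequence,
\[
\frac{n\Cov\bigl((\gamma,\tg)(\xi_1)\bigr)}{m_n^2}\to\Sigma,\qquad
\frac{v}{Dm_n^2}\to\tau^2,\qquad
\frac{\tilde\sigma_n}{m_n}\to s,\qquad
\frac{\tW-W_k}{m_n}\to\beta,
\]
with finite limits. Then, along that subsequence,
\[
\frac{(U_{n,k,D}-W_k,\ \Delta)}{m_n}\xrightarrow{d}\bigl(X,\ (\beta+\tilde Y-X)\one+sZ\bigr),\qquad X=Y+\tau Z_0,
\]
where $(Y,\tilde Y)\sim N(0,\Sigma)$, $Z_0\sim N(0,1)$ and $Z$ are independent.
\end{lemma}

\begin{proof}
Let $\epsilon_n=u_n\delta_n^{1-1/q}/m_n$, which tends to $0$. Eventually $pu_n\le\epsilon_nm_n$. Lemma~\ref{lem:anova} and Theorem~\ref{thm:lin} then give, up to errors $o_p(m_n)$,
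\begin{align*}
U_{n,k,D}-W_k&=\sum_i\gamma(\xi_i)+(U_{n,k,D}-U_{n,k}),\\
U^{*b}_{n,k,D}-\tW&=\sum_i\tg(\xi_i)+\sum_j\bigl\{\tg(\xi_j^{*b})-\E^*\tg(\xi_j^{*b})\bigr\}+(U^{*b}_{n,k,D}-U^{*b}_{n,k}).
\end{align*}
There are three layers of randomness: the data, the resamples, and the bags with their seeds. Each block on the right is a sum of $n$ or $D$ terms that are centered and i.i.d.\ given the earlier layers. By Lemma~\ref{lem:anova}, the $L^q$ norm of one term, times the $q$th root of the number of terms, is at most $4\epsilon_nm_n$. This Lyapunov bound implies the conditional Lindeberg condition at scale $m_n$, in probability.

We next identify the conditional variances. For a block in the second layer, the variance is $\sum_i\tg(\xi_i)^2-n^{-1}(\sum_i\tg(\xi_i))^2$. By the weak law for Lindeberg arrays, it equals $n\|\tg\|_2^2+o_p(m_n^2)$.

For the third layer, let $\mathcal G$ be generated by the data and the resamples. Let $K$ be the output of one bag of a resample, minus $\tW$. Two applications of Lemma~\ref{lem:anova}, one of them conditional on the data, show that
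\begin{equation}\label{eq:2p}
\Var\E[f(K)\mid\mathcal G]\le2p\,\E f(K)^2
\end{equation}
for every $f$. Note that $\tilde v=O(Dm_n^2)$. Hence $\E[K\mid\mathcal G]^2=o_p(Dm_n^2)$. Fix $\eta>0$ and split $K^2$ according to whether $|K|\le\eta m_n/\delta_n$. The large part has mean at most $\eta^{2-q}\epsilon_n^qm_n^2/\delta_n=o(Dm_n^2)$, and for $q=\infty$ it eventually vanishes. By \eqref{eq:2p} and $\delta_n^2\ge p/D$, the conditional mean of the small part has variance at most $2\eta^2Dm_n^2\tilde v=O(\eta^2D^2m_n^4)$. Since $\eta$ is arbitrary,
\[
\Var(K\mid\mathcal G)/D=\tilde v/D+o_p(m_n^2).
\]
The same argument applies to the original bags, with $v$ in place of $\tilde v$.

Within the second layer, and within the third, the blocks are conditionally independent. By the Lindeberg--Feller theorem, their conditional characteristic functions converge in probability to nonrandom Gaussian limits. Integrate out the third layer and then the second, using bounded convergence. The bivariate Lindeberg--Feller theorem for the first layer completes the proof.
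\end{proof}

Below, $N$ is standard normal and $\chi$ is the sample standard deviation of $Z$. They are independent of each other and of $X$.

\begin{proof}[Proof of Theorem~\ref{thm:red}]
\emph{Upper bound.} Let $R=\rho(\hat s,|\bar\Delta|)$ be regular, and put $m_n=\max\{\sigma_n,\tilde\sigma_n,|\tW-W_k|\}$. Pass to a subsequence that attains the upper limit of the error and on which Lemma~\ref{lem:clt} applies. Lemma~\ref{lem:anova} gives $n\|\gamma\|_2^2\le(kD/n)\,v/D$, and likewise for $\tg$. Therefore
\begin{equation}\label{eq:constr}
\Var Y\le\theta\Var X,\qquad\Var\tilde Y\le\theta s^2 .
\end{equation}
If $\Var X=0$, then $\max(s,|\beta|)=1$. The limit of $\Delta/m_n$ is almost surely nonzero, and the error tends to $0$.

Otherwise, rescale so that $\Var X=1$. In the limit, the event $|X|=R(\Delta)$ is null. For $s>0$ this holds because $(X,\Delta)$ has a density. For $s=0$ it holds because $\Delta=(\beta-X)\one$ and $R(\one)>1$. So the error converges to its Gaussian value.

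Write $\tilde Y=aX+a'G$, where $a=\Cov(Y,\tilde Y)$. By \eqref{eq:constr},
\[
a^2\le\theta(a^2+a'^2)\le\theta^2s^2 .
\]
In the limit, $\hat s=s\chi$ and $\bar\Delta=\beta-(1-a)X+(a'^2+s^2/B)^{1/2}N$. If $a>0$, set $s_0=a/\theta$. Then $s\ge s_0$ and $a'^2\ge s_0^2\theta(1-\theta)$. Replacing $\hat s$ by $s_0\chi$ can only increase the error. Split the noise in $\bar\Delta$ into a part of variance $s_0^2\theta(1-\theta)+s_0^2/B$ and an independent remainder. Conditionally on the remainder, we obtain the model \eqref{eq:model} with parameter $s_0$ and a shifted $\beta$. If $a\le0$, use $R\ge\rho(0,|\bar\Delta|/(1-a))$ and condition on $N$. This gives \eqref{eq:model} with $s=0$. In both cases the error is at most the right side of \eqref{eq:red}.

\emph{Construction.} Let $\mathcal P$ be uniform on $[-1,1]$. Put $r=k^2/(8n)$ and $\sigma^2=\{1/n+1/(kD)\}/3\le1/k$. The condition $k\gg n^{2/3}$ means that $r/\sqrt k\to\infty$. For $x\in[-1,1]^k$, let $\bar x$ be its mean, and let $[\bar x]$ be $\bar x$ clipped to $[-r/k,r/k]$. Let $T(x)$ be $k$ minus the number of distinct coordinates. Define
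\[
H_k(x)=\bar x+\min\{T(x)/r,1\}\,\bigl\{(s-1)[\bar x]+\beta\sigma\bigr\}.
\]
This kernel is symmetric and uniformly bounded. Changing one coordinate changes $T$ by at most $1$, and changes $\bar x$ and $[\bar x]$ by at most $2/k$. Eventually $\sigma\le r/k$, so the kernel is stable with $K_1=2+3|s-1|+|\beta|$. On original bags $T=0$ almost surely. Thus $W_k=0$, $\gamma(x)=x/n$ and $\sigma_n=\sigma$. The kernel is non-degenerate, and Proposition~\ref{prop:stable} gives Assumption~\ref{as:mom}.

On a bag drawn with replacement,
\[
\E T=k-n+n(1-1/n)^k\ge\binom k2\frac1n-\binom k3\frac1{n^2}\sim4r,
\]
and $\Var T\le k$ by the Efron--Stein inequality. The mean $\bar\xi_I$ of such a bag has $k\E\bar\xi_I^2\to1/3$ and $\E\bar\xi_I^4=O(k^{-2})$. Hence the event $\{T\ge r,\ |\bar\xi_I|\le r/k\}$ has probability tending to $1$. The difference $\tF-s\bar\xi_I-\beta\sigma$ vanishes on this event, and is always bounded by $|s-1||\bar\xi_I|+|\beta|\sigma$. By Cauchy--Schwarz, its second moment is $o(1/k)$. Consequently $k\tilde v\to s^2/3$, and Lemma~\ref{lem:anova} applied to the difference gives $n\|\tg-s\gamma\|_2^2=o(1/n)$. The symmetry $x\mapsto-x$ gives $\tW=\beta\sigma\,\E\min\{T/r,1\}$, so $\tW/\sigma\to\beta$.

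Lemma~\ref{lem:clt} now applies with $m_n=\sigma$, $\Var Y=\theta$ and $\tilde Y=sY$. Writing $Y=\theta X+\sqrt{\theta(1-\theta)}\,G$ yields \eqref{eq:model}. The set $\{(x,d):|x|>R(d)\}$ is open, so the portmanteau theorem gives \eqref{eq:red} for every radius.
\end{proof}

Along a subsequence on which $k$ is strictly increasing, the kernel just constructed depends on $k$ alone. Allowing kernels to depend on $n$ therefore does not affect the lower bounds.

\subsection{Proofs of Section~\ref{sec:cb}}

\begin{proof}[Proof of Theorem~\ref{thm:cb}]
(i) We evaluate the right side of \eqref{eq:red}. The probability is lower semicontinuous in $s$, so we may assume $s>0$. Put $s'=s\sqrt{1+\theta-\theta^2}$ and $b=\beta/s'$. Then $\theta s=\varrho s'$, and
\[
\Delta_1^{s,\beta}/X=-1+s'Q,\qquad Q=\varrho+(N+b)/X .
\]
An error occurs exactly when $1-1/t<s'Q<1+1/t$. We must therefore maximize $\pr(Q\in J)$ over $b$ and over intervals $J\subset(0,\infty)$ with $\int_Jdy/y=L:=\log\frac{t+1}{t-1}$.

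Completing the square shows that $(N+b)/X$ has density
\[
f_b(m)=\int|x|\phi(x)\phi(mx-b)\,dx=\frac{\phi(u)\,\mu(mu)}{1+m^2},\qquad u=\frac b{\sqrt{1+m^2}},
\]
where $\mu(x)=\E|N+x|$. We use the bounds
\[
\mu(x)\le\sqrt{2/\pi}\,(1+x^2/2),\qquad \mu(x)^2\le2/\pi+x^2 .
\]
The first follows from $\mu'(0)=0$ and $\mu''=2\phi$. For the second, note that $\mu(x)^2-x^2=4\,\E(N+x)_+\,\E(N-x)_+$. The function $x\mapsto\E(N+x)_+$ is a convolution of log-concave functions, so it is log-concave, and the product is largest at $x=0$.

For $|m|\le1$, the first bound gives $f_b(m)\le f_0(m)=1/\{\pi(1+m^2)\}$. For $m\ge1$, the second gives
\[
2\pi\,\phi(u)^2\mu(mu)^2\le e^{-u^2}(2/\pi+m^2u^2)\le m^2e^{2/(\pi m^2)-1}\le(1+m^2)/e .
\]
The last step uses $e^{2x/\pi}\le1+x$ on $[0,1]$. With $\kappa=\sqrt{1+\varrho^2}$, Cauchy--Schwarz then yields $(m+\varrho)f_b(m)\le\kappa\phi(1)$ for $m\ge1$.

Define
\[
\Lambda(y)=yf_0(y-\varrho)=\frac1{\pi(y+\kappa^2/y-2\varrho)},\qquad
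\ell=\frac1{2\pi(\kappa\cosh(L/2)-\varrho)} .
\]
Then $\{y>0:\Lambda(y)>\ell\}$ is the interval $J^*=(\kappa e^{-L/2},\kappa e^{L/2})$. Since $\lambda\ge3$, we have $\varrho\ge2/3$. Since $t\ge12.7$, we have $\cosh(L/2)=t/\sqrt{t^2-1}\le1.0032$. Thus
\[
\kappa\bigl(\kappa\cosh(L/2)-\varrho\bigr)\le\frac{\kappa}{\kappa+\varrho}+0.0064<0.651<\frac1{2\pi\phi(1)}=0.657\ldots,
\]
which says that $\kappa\phi(1)<\ell$. We conclude that $yf_b(y-\varrho)\le\max\{\Lambda(y),\ell\}$ for all $y>0$. Hence
\[
\pr(Q\in J)\le\ell L+\int_0^\infty(\Lambda(y)-\ell)_+\frac{dy}y=\int_{J^*}f_0(y-\varrho)\,dy,
\]
with equality for $b=0$ and $J=J^*$. The integral is $1/\pi$ times a difference of two arctangents. The cotangent of that difference is
\[
\frac{\kappa-\varrho\cosh(L/2)}{\sinh(L/2)}=\kappa\sqrt{t^2-1}-\varrho t,
\]
which proves \eqref{eq:closed}.

(ii) The last expression increases in $t$. It equals $\cot\pi\alpha$ at $t=(\kappa+\varrho\cos\pi\alpha)/\sin\pi\alpha$. Taking $\varrho=1$ gives the universally valid critical value. Comparison with $t_1=(1+\cos\pi\alpha)/\sin\pi\alpha>12.7$ gives the equation for $\lambda_\alpha$. Its root increases from $4.12\ldots$ at $\alpha=0.05$ to $4.16\ldots$, where $\varrho=3/4$, as $\alpha\downarrow0$. Budgets $\lambda<3$ are covered because $\cE_\lambda$ is nondecreasing in $\lambda$.

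(iii) Taking $s=0$ in \eqref{eq:red} gives $\cE_\lambda(R^{\rm CB})\ge\omega(t_B)$. We have $t_B^2\le t_2^2=2(1-\alpha)^2/\{\alpha(2-\alpha)\}\le1/\alpha$. With $t=\alpha^{-1/2}>4.47$ and $\beta=1$,
\[
\omega(t_B)\ge\Phi\Bigl(\frac t{t-1}\Bigr)-\Phi\Bigl(\frac t{t+1}\Bigr)\ge\frac{2\phi(1.29)}t>\frac{\sqrt\alpha}3 .\qedhere
\]
\end{proof}

\subsection{Proofs of Section~\ref{sec:valid}}

In this subsection $\theta=1$. In the model \eqref{eq:model} we then have
\begin{equation}\label{eq:one}
\hat s=s\chi,\qquad\bar\Delta=\beta-(1-s)X+sN/\sqrt B .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:guard}]
For the converse, put $c_R=R(\one)\vee R(-\one)$. Taking $s=0$ in \eqref{eq:red} gives $\sup_\beta\pr(|X|>c_R|X-\beta|)\le\alpha$. The supremum is at least $1/2$ if $c_R\le1$, and otherwise it equals $\omega(c_R)$.

For validity, put $t=t_{B-1}$ and $c=1/(2\alpha)\ge10$. By Theorem~\ref{thm:red}, it suffices to show that $\Pi:=\pr(|X|>ts\chi+c|\bar\Delta|)\le\alpha$ under \eqref{eq:one}. For $s\ge1$ this follows from $\pr(|X|>t\chi)=\alpha$. Let $s<1$, and set $w=c(1-s)\in(0,c]$. We will apply Lemma~\ref{lem:one} conditionally on $(\chi,N)$, with $y=ts\chi$.

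We first record a bound on the Student tail $\bar T(x)=\E\bP(x\chi)$. The logarithm of the absolute value of a Student variable has a log-concave density, so $\log\bar T(e^y)$ is concave in $y$. Its tangent at $y=\log t$ gives
\begin{equation}\label{eq:tail}
\bar T(xt)\le\tfrac\alpha2\,x^{-\eta}\quad(x>0),\qquad\eta=\tfrac2\alpha\,\E[t\chi\,\phi(t\chi)].
\end{equation}
For $x\ge0$, the quantity $x\phi(x)$ is a concave function of $\bP(x)$, since its derivative with respect to $\bP(x)$ is $x^2-1$. As $\E\bP(t\chi)=\bP(z)$, Jensen's inequality gives $\E[t\chi\phi(t\chi)]\le z\phi(z)\le0.115$. Thus $\eta\le0.46c$.

\emph{Case $w<1$.} Put $r=(1-w)/(1+w)$. By Lemma~\ref{lem:one} and \eqref{eq:tail}, $\Pi\le\alpha s^{-\eta}(1+r^\eta)/2$. If $\eta\ge1$, then
\[
\frac{1+r^\eta}2\le\frac1{1+w}\le1-\frac w2\le1-\frac{\eta w}c\le s^\eta .
\]
If $\eta<1$, concavity gives $(1+r^\eta)/2\le(1+w)^{-\eta}\le s^\eta$. In both cases $\Pi\le\alpha$.

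\emph{Case $1\le w\le4/3$.} Here
\[
s^{-\eta}\le\Bigl(1-\frac4{3c}\Bigr)^{-0.46c}\le(13/15)^{-4.6}<2 .
\]
Hence $\Pi\le\bar T(st)\le\alpha$.

\emph{Case $4/3\le w\le c$.} By Lemma~\ref{lem:one}, it is enough to prove
\begin{equation}\label{eq:cc}
\bar T\bigl((1-w/c)t\bigr)\le\frac{\alpha}{2\phi(1)\log\frac{w+1}{w-1}} .
\end{equation}
The left side is convex in $w$. The right side is concave, because $2/\log\frac{w+1}{w-1}=\int_0^1(w+1)^x(w-1)^{1-x}dx$. So only the endpoints need checking. At $w=4/3$ the left side is at most $\alpha$ by the previous case, and $2\phi(1)\log7<0.95$. At $w=c$ the left side is $1/2=c\alpha$, and
\[
2\phi(1)\,c\log\frac{c+1}{c-1}\le20\,\phi(1)\log\frac{11}9<0.98 .
\]
This proves \eqref{eq:cc}.
\end{proof}

In the next two proofs, $g=2\bP$, so that $g(z)=\alpha$. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$.

\begin{proof}[Proof of Theorem~\ref{thm:price}(i)]
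Let $R$ be universally valid. Apply \eqref{eq:red} with $\beta=0$ and $s=1/(1+\varepsilon)$, and divide by $s$. This gives
\begin{equation}\label{eq:alt}
\pr\bigl((1+\varepsilon)|X|>R(Z-\varepsilon X\one)\bigr)\le\alpha\qquad\text{for all }\varepsilon\ge0 .
\end{equation}
Put $R_0=R(Z)$ and $d=\E R_0-z$. At $\varepsilon=0$ we get $\E g(R_0)\le\alpha$. Since $g$ is convex on $[0,\infty)$ and $g''(z)>0$,
\[
g(x)\ge\alpha-2\phi(z)(x-z)+c\min\{(x-z)^2,1\}\qquad(x\ge0).
\]
It follows that $d\ge0$ and
\begin{equation}\label{eq:conc}
\E\min\{(R_0-z)^2,1\}\le Cd .
\end{equation}

Now take $\varepsilon=B^{-2/3}/4$ and $\tau=\varepsilon\sqrt B\le1/4$. Let $N=\sum_bZ_b/\sqrt B$. Change measure conditionally on $X$, and average over the sign of $X$. The left side of \eqref{eq:alt} becomes $\E[1\{(1+\varepsilon)|X|>R_0\}\mathcal L]$, where
\[
\mathcal L=\cosh(\tau XN)\,e^{-\tau^2X^2/2},\qquad
|\mathcal L-1|\le\tau^2\,X^2e^{X^2/8}\,(1+N^2)e^{N^2/8}.
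\]
Since $\E[\mathcal L\mid X]=1$, inequality \eqref{eq:alt} can be written as
\[
\alpha\ge\E g\Bigl(\frac{R_0}{1+\varepsilon}\Bigr)+\E\Bigl[\bigl(1\{(1+\varepsilon)|X|>R_0\}-1\{(1+\varepsilon)|X|>z\}\bigr)(\mathcal L-1)\Bigr].
\]
By convexity, the first term is at least $\alpha+2\phi(z)(\varepsilon z-d)/(1+\varepsilon)$. Given $Z$, the two indicators differ only when $|X|$ lies in an interval of length at most $|R_0-z|$. The function $x^2e^{x^2/8}\phi(x)$ is bounded and integrable. So the second term has absolute value at most
\[
C\tau^2\,\E\bigl[\min\{|R_0-z|,1\}(1+N^2)e^{N^2/8}\bigr]\le C\tau^2\sqrt d,
\]
by Cauchy--Schwarz and \eqref{eq:conc}. Therefore $\varepsilon z\le d+CB\varepsilon^2\sqrt d$. In terms of $y=dB^{2/3}$, this reads $z/4\le y+C\sqrt y$. Hence $y$ is bounded below by a positive constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}(ii)]
Put $h=B^{-1/3}$, $\mu_0=\sqrt{2/\pi}$ and $c_1=z-\mu_0h+Ah^2$. Then $\E R(Z)=c_1\E\chi+\mu_0h\le z+Ah^2$. We always take $B$ so large that $Ah\le1$. Then $|c_1-z|\le h$, and the constants below do not depend on $A$. We use the standard bounds $\|\chi-1\|_2\le Ch^{3/2}$ and $\E\chi\ge1-Ch^3$.

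By Theorem~\ref{thm:red} and \eqref{eq:one}, we must show that
\[
\Pi:=\pr\bigl(|X|>Q+|shN+b-wX|\bigr)\le\alpha,\qquad Q=sc_1\chi,\quad w=(1-s)/\sqrt h,
\]
for all $s\ge0$ and $b\in\R$. Recall that $\pr(|N+x|<y)$ is nonincreasing in $|x|$. Conditioning on $(X,\chi)$ shows that any case with $s>1$ is dominated by $(s,b)=(1,0)$. So let $s\le1$. We distinguish four ranges of $w$.

If $w\ge1/\alpha$, Lemma~\ref{lem:one} gives $\Pi\le\phi(1)\log\frac{w+1}{w-1}\le2\phi(1)/(w-1)<\alpha$.

If $1\le w\le1/\alpha$, it gives $\Pi\le\E\bP(Q)$. This tends to $\alpha/2$ as $B\to\infty$, uniformly in this range.

If $0<w<1$, then $\E|Q-z|\le C(h+w\sqrt h)$, and Lemma~\ref{lem:one} gives
\[
\Pi\le\E\bP(Q)+\E\bP\bigl((1+2w)Q\bigr)\le\alpha-cw+C(h+w\sqrt h).
\]
Thus there is a constant $\tau_0=\tau_0(\alpha)$ such that $\Pi\le\alpha$ for $\tau_0h\le w<1$ and large $B$.

It remains to treat $w=\tau h$ with $0\le\tau\le\tau_0$. Here $1-s=\tau h^{3/2}$, and we may assume $w\le1/2$. Given $|X|=x$, the two equally likely signs of $X$ produce the shifts $b\pm wx$. At least one of them has absolute value $wx$ or more. Hence
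\[
\Pi\le\tfrac12(\Pi_0+\Pi_w),\qquad\Pi_\nu=\pr\bigl(|X|>Q+\bigl|shN+\nu|X|\bigr|\bigr).
\]
For $\nu\in\{0,w\}$, let $x_\nu\ge0$ be the unique solution of $x=Q+|shN+\nu x|$. Then $\Pi_\nu=\E g(x_\nu)$. The right side of this equation is $\nu$-Lipschitz in $x$, so
\[
(1-\nu)|x_\nu-z|\le\bigl|Q+|shN+\nu z|-z\bigr|,\qquad
x_\nu\ge Q+|shN+\nu z|-\nu|x_\nu-z| .
\]
The first inequality gives $\|x_\nu-z\|_2\le Ch$. With $\mu(x)=\E|N+x|$, the second then gives
\[
\E x_\nu-z\ge Ah^2+h\{\mu(\nu z/h)-\mu_0\}-C\tau h^{3/2}-Ch^2 .
\]
Since $\mu''=2\phi$, we have $\mu(\tau z)-\mu_0\ge c\tau^2$ for $\tau\le\tau_0$. Minimizing over $\tau$, we obtain
\[
\tfrac12\E(x_0+x_w)-z\ge Ah^2+ch\tau^2-C\tau h^{3/2}-Ch^2\ge(A-C')h^2,
\]
with $C'$ depending only on $\alpha$. Finally, $g''$ is bounded, so Taylor's formula gives
\[
\Pi\le\alpha-2\phi(z)(A-C')h^2+Ch^2 .
\]
This is at most $\alpha$ for a sufficiently large $A$. We fix such an $A$ and then choose $B_0$.
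\end{proof}

\subsection{Proofs of Section~\ref{sec:app}}

\begin{proof}[Proof of Proposition~\ref{prop:rf}]
We have $u_n\le4K_0$. Lemma~\ref{lem:anova} gives $k\Var g_k\le v\le K_0^2$, so the hypotheses imply $\delta_n\to0$. Moreover, $\sigma_n^2/p^2\ge n\Var g_k\to\infty$ and $D^2\sigma_n^2\ge Dv\to\infty$. Hence $\delta_n=o(\sigma_n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
We use a consequence of the bounded differences inequality \cite{BLM}. If a function of $m$ independent variables changes by at most $a$ when one variable changes, then its centered $L^4$ norm is at most a universal constant times $a\sqrt m$.

This gives $\|F-W_k\|_4=O(k^{-1/2})$. Applied conditionally on the data, it gives $\|\tF-\E^*\tF\|_4=O(k^{-1/2})$. Changing $\xi_i$ changes $\E^*\tF$ by at most $(K_1/k)\E M_i=K_1/n$, so $\|\E^*\tF-\tW\|_4=O(n^{-1/2})$. Thus $u_n=O(k^{-1/2})$. Since $v\ge k\Var g_k$, non-degeneracy gives $\sigma_n^2\ge\delta_n\,k\Var g_k\gtrsim\delta_n/k$. Therefore $u_n\delta_n^{3/4}/\sigma_n=O(\delta_n^{1/4})\to0$.
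\end{proof}

\end{document}
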